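\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathcal R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\useq}{\U_{seq}}
\newcommand{\vars}{\mathcal{V}ar}
\newcommand{\ra}{\rightarrow}
\newcommand{\ras}{\rightarrow^*}
\newcommand{\La}{\Leftarrow}
\newcommand{\rs}{\rightsquigarrow}
\newcommand{\rss}{\rightsquigarrow^*}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\tb}{\m{tb}}
\newcommand{\ev}{\m{ev}}
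\newcommand{\fr}{\m{fr}}
\newcommand{\try}{\m{try}}
\newcommand{\nil}{\m{nil}}
\newcommand{\red}{\m{red}}
\newcommand{\goal}{\m{goal}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\at}[1]{\langle #1\rangle}

\title{Sound and Confluence-Exact Elimination of Conditions from\\
Deterministic Conditional Term Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformations that remove the conditions of a conditional term rewrite system are usually sound only under linearity assumptions, and they may create or destroy confluence. This paper shows that both defects can be avoided. Every finite deterministic conditional system over a finite signature is translated, rule by rule, into a finite unconditional system that has the same reachability and joinability on the original terms. The new system is confluent on all of its terms if and only if the conditional system is confluent. No linearity, stability or termination is assumed. The new system is not terminating, and some loss of termination is unavoidable for a computable transformation that is exact for confluence.

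The paper also determines when unravelings, which leave unconditional rules untouched, can be sound. If the unconditional rules may use arbitrary function symbols, then one fixed normal conditional system refutes soundness of every unraveling with finite output. If a finite signature is fixed in advance, then there is an unraveling that is sound for all deterministic systems over it.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A conditional rule can be applied only after its conditions have been established by further rewriting. This recursion makes conditional term rewrite systems (CTRSs) hard to analyze. A long line of work therefore translates them into unconditional term rewrite systems (TRSs) \cite{BK86,Hin95,Mar96,Vir99,ABH03,SR06}. To study confluence in this way one would like the TRS to have three properties. It should simulate all derivations of the CTRS (\emph{completeness}). It should neither connect nor join original terms that the CTRS does not (\emph{soundness}). Finally, it should be confluent exactly when the CTRS is.

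Completeness is easy to obtain, but the other two properties have come with restrictions. The standard transformations are sound for weakly left-linear systems \cite{GGS12,NNS17}, and there confluence can be transferred from the TRS to the CTRS \cite{GNG13}. Gmeiner \cite{Gme17} replaced linearity by termination: a right-stable deterministic CTRS is confluent if its sequential unraveling is confluent and terminating. He asked whether termination is needed, and suggested looking at transformations that preserve confluence better.

Behind both questions is a more basic one. Are such restrictions forced by conditional rewriting, or by the transformations in use? This paper shows that they are due to the transformations. Its main result (Theorem~\ref{tm_main}) is an explicit transformation with all three properties for every finite deterministic CTRS. More generally, it covers every finite oriented CTRS whose rewrite steps introduce no new variables, and no TRS can simulate any other. Terms are not encoded: the original terms, open or ground, are terms of the new system. Confluence of the new system refers to all its terms, including those that no original term can reach.

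\subsection{Overview and Outline}

Section~\ref{sec_prelim} fixes notation. Section~\ref{sec_unravel} shows that the problem cannot be solved by a better \emph{unraveling}, that is, a complete transformation that passes unconditional rules through without looking at them. A single CTRS with 17 rules refutes soundness of all unravelings with finite output. It also shows that each of them either loses confluence of a one-rule system or turns a non-confluent CTRS into a confluent TRS.

That proof uses a function symbol that the unraveling does not know. Section~\ref{sec_sound} shows that this is the only obstacle to soundness. If the signature is known and finite, a redex can be \emph{frozen}: it is turned into an irreducible code together with one shared list of the subterms that were not inspected. This gives a sound unraveling for each fixed signature.

Preserving confluence needs a second idea. An attempt to establish a condition must be retractable, but a term that falsely claims success must not be able both to retract and to proceed. Section~\ref{sec_conf} achieves this by establishing conditions with reversible steps, and proves the main result. It also shows that such a transformation, if computable, has to give up termination in some cases. Section~\ref{sec_conc} compares the results with earlier work.

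\section{Preliminaries}\label{sec_prelim}

Notation for rewriting is that of \cite{BN98,Ohl02}. The terms over a signature $\F$ and the variables $\V=\{\xi_0,\xi_1,\ldots\}$ form the set $\T$. In a rule $l\ra r$ of a TRS, $l$ is not a variable and $\vars(r)\subseteq\vars(l)$. Joinability is written $\downarrow$.

A CTRS $\R$ consists of a finite signature $\F$ and finitely many oriented rules
\[
 l\ra r\La s_1\ras t_1,\ldots,s_k\ras t_k \qquad (k\ge 0,\ l\notin\V).
\]
Put $\R_0=\emptyset$, and let $\R_{n+1}$ contain all instances $l\sigma\ra r\sigma$ over $\F$ such that $s_i\sigma\ras_{\R_n}t_i\sigma$ for every $i$. The relation $\ra_\R$ is the rewrite relation of $\R_\infty=\bigcup_n\R_n$. Every $\R_n$ is closed under substitution.

A CTRS is \emph{deterministic} (a DCTRS) if its rules satisfy $\vars(s_i)\subseteq\vars(l,t_1,\ldots,t_{i-1})$ and $\vars(r)\subseteq\vars(l,t_1,\ldots,t_k)$. A DCTRS is \emph{normal} if every $t_i$ is a ground term that contains no instance of a left-hand side. Normal systems are right-stable in the sense of \cite{Gme17}.

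We call $\R$ \emph{variable-bounded} if $\vars(v)\subseteq\vars(u)$ for all $u\ra v\in\R_\infty$, so that $\R_\infty$ is a (possibly infinite) TRS. Every DCTRS is variable-bounded: induction on $n$, and within it on $i$, gives $\vars(t_i\sigma)\subseteq\vars(s_i\sigma)\subseteq\vars(l\sigma)$. So is every CTRS whose rules satisfy $\vars(r)\subseteq\vars(l)$, whatever variables occur in the conditions.

For variable-bounded $\R$ we write $\rs$ for rewriting with the TRS $\R_\infty$ on terms over a larger signature. The terms in $\T$ are then called \emph{original}. If $u$ is original and $u\rss v$, then $v$ is original and $u\ras_\R v$.

\begin{definition}[properties of a transformed system]
Let $\cS$ be a TRS over an extension of $\F$, and let $u,v$ range over $\T$. The TRS $\cS$ is
\begin{itemize}
\item \emph{complete} for $\R$ if $u\ras_\R v$ implies $u\ras_\cS v$,
\item \emph{sound} for $\R$ if $u\ras_\cS v$ implies $u\ras_\R v$,
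\item \emph{sound for joinability} if $u\downarrow_\cS v$ implies $u\downarrow_\R v$,
\item \emph{exact for confluence} if $\cS$ is confluent precisely when $\R$ is.
\end{itemize}
A transformation has one of these properties if all its outputs have it.
\end{definition}

Steps of a TRS introduce no variables, so only variable-bounded CTRSs have a complete TRS. Two known results on confluence will be used.

\begin{theorem}[modularity \cite{Toy87}]\label{tm_toyama}
The union of two confluent TRSs, finite or infinite, over disjoint signatures is confluent. In particular, adding function symbols to the signature preserves confluence.
\end{theorem}

\begin{theorem}[persistence \cite{AT97}]\label{tm_persist}
Assign sorts to the function symbols and variables of a TRS, with infinitely many variables of each sort, so that the two sides of every rule are well-sorted and of the same sort. If the TRS is confluent on well-sorted terms, then it is confluent on all terms.
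\end{theorem}

\section{Unravelings}\label{sec_unravel}

Unravelings are due to Marchiori \cite{Mar96}. We use the formulation of \cite{NSS12,NNS17} and make finiteness of the output explicit.

\begin{definition}[unraveling]\label{df_unravel}
An \emph{unraveling} is a complete transformation $\U$ of DCTRSs into finite TRSs such that $\U(\R\cup\R')=\U(\R)\cup\R'$ for every finite TRS $\R'$. The function symbols of $\R$ and $\R'$ come from a supply with infinitely many symbols of each arity. An \emph{$\F$-unraveling} is defined in the same way, except that $\R$ and $\R'$ range only over systems with the fixed finite signature $\F$.
\end{definition}

The standard example is the sequential unraveling $\useq$ \cite{Ohl02}. With $X_i=\vars(l,t_1,\ldots,t_{i-1})$, it replaces a rule $\rho$ with $k\ge1$ conditions by
\[
 l\ra U^\rho_1(s_1,\vec X_1),\qquad
 U^\rho_i(t_i,\vec X_i)\ra U^\rho_{i+1}(s_{i+1},\vec X_{i+1})\quad(i<k),\qquad
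 U^\rho_k(t_k,\vec X_k)\ra r .
\]

The known counterexamples to soundness \cite{Mar96,GGS12} exploit the shape of these rules. A general unraveling is much freer. It may evaluate a condition many times, keep a history, and compare copies by non-left-linear rules. The next system starts from the crossed constants and non-linear tests of Marchiori's example, and puts them into a loop that defeats any such arrangement.

\begin{definition}[the system $\R_\star$]
Let $\alpha$ be the rule $\m f(x)\ra\m h(x)\La x\ras\m e$. Let $\R_\star=\{\alpha\}\cup\Q$, where $\Q$ consists of
\begin{gather}
 \m a\ra\m c,\quad \m a\ra\m d,\quad \m b\ra\m c,\quad \m b\ra\m d,\quad
 \m c\ra\m k,\quad \m c\ra\m e,\quad \m d\ra\m k,\quad \m d\ra\m e \tag{Q1}\\
 \m k\ra \m g_1(\m f(\m a),\m f(\m b),\m f(\m k)) \tag{Q2}\\
 \m g_1(x,x,z)\ra\m g_2(x,x,\m f(\m d),z) \tag{Q3}\\
 \m g_2(\m h(\m c),y,y,z)\ra\m g_3(y,y,z) \tag{Q4}\\
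 \m g_3(y,z,z)\ra\m g_1(\m f(\m a),\m f(\m b),y) \tag{Q5}\\
 \m g_1(x,y,\m h(\m k))\ra\m e \tag{Q6}\\
 \m g_1(x,y,z)\ra\m k,\quad \m g_2(x,x',y,z)\ra\m k,\quad \m g_3(x,y,z)\ra\m k. \tag{Q7}
\end{gather}
This is a normal CTRS.
\end{definition}

\begin{lemma}[non-confluence of $\R_\star$]\label{lm_model}
In $\R_\star$ the terms $\m k$ and $\m e$ are not joinable. Hence $\R_\star$ is not confluent.
\end{lemma}

\begin{proof}
We give an ordered model. Order $P=\{a,b,c,d,k,e\}$ in three levels: $a,b$ lie above $c,d$, which lie above $k,e$, and the two elements of a level are incomparable. The carrier is $P\cup\{f_s,h_s\mid s\in P\}\cup\{*\}$. For $s\ge t$ in $P$ put $f_s\ge f_t$ and $h_s\ge h_t$, and if also $s\ge e$ put $f_s\ge h_t$. Together with $*\ge*$ this is a partial order. The element $f_k$ is minimal.

Interpret each constant by its namesake in $P$. The symbols $\m f$ and $\m h$ send $s\in P$ to $f_s$ and $h_s$, and everything else to $*$. Each $\m g_i$ takes the value $k$ in the following cases and the value $c$ otherwise:
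\[
\begin{array}{ll}
\m g_1(x_1,x_2,z): & z=f_k,\ x_1\le f_a \text{ and } x_2\le f_b;\\
\m g_2(x_1,x_2,x_3,z): & z=f_k,\ x_3\le f_d, \text{ and } x_1,x_2\le x\le f_a,f_b\text{ for some }x;\\
\m g_3(y_1,y_2,z): & z=f_k, \text{ and } (y_1=f_k\text{ or }y_2\not\ge f_k).
\end{array}
\]
These three sets of tuples are downward closed and $k<c$, so all operations are monotone.

We check that the value of each left-hand side is at least that of its right-hand side. This is immediate for (Q1), (Q2), (Q6) and (Q7), and for $\alpha$ under the assumption $x\ge e$. For (Q3)--(Q5) it suffices to show that the right-hand side has value $k$ if the left-hand side has.
\begin{itemize}
\item In (Q3) the value of $x$ is the witness required for $\m g_2$.
\item In (Q4) we have $h_c,y\le x\le f_a,f_b$ for some $x$, and $y\le f_d$. Suppose $y\ge f_k$. Then $y=f_t$ and $x=f_s$ with $k\le t\le s$. From $c\le s\le a,b$ we get $s=c$. From $k\le t\le c,d$ we get $t=k$. So $y=f_k$, as required for $\m g_3$.
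\item In (Q5) the second argument equals $z=f_k$, which forces $y=f_k$.
\end{itemize}
By induction on the level $n$ of a step, rewriting never increases the value of a term. Since $k\not\ge e$, the term $\m k$ does not rewrite to the normal form $\m e$. Both are reducts of $\m c$.
\end{proof}

Whatever an unraveling does with $\alpha$, it must rely on the unconditional rules to reduce copies of the argument of $\m f$ to $\m e$. One round of (Q3)--(Q5) imitates one such reduction for the argument $\m k$.

\begin{lemma}[imitating a successful evaluation]\label{lm_fake}
Let $\cS$ be a TRS and $\m o\ne\m e$ a constant that does not occur in its rules. If $\m f(\m o)\ras\m h(\m o)$ in $\cS\cup\{\m o\ra\m e\}$, then $\m k\ras\m e$ in $\cS\cup\Q$.
\end{lemma}

\begin{proof}
Suppose the given derivation uses $\m o\ra\m e$ exactly $n$ times. In the term before the $i$-th use, replace the contracted occurrence of $\m o$ by $y$ and all other occurrences by $x$. Call the result $M_i[x,y]$. Put $N_0[x]=\m f(x)$ and $N_i[x]=M_i[x,\m e]$. As $\m o$ does not occur in $\cS$, steps of $\cS$ remain valid when $\m o$ is replaced by $x$. Thus
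\[
 N_{i-1}[x]\ras_\cS M_i[x,x]\quad(1\le i\le n),\qquad N_n[x]\ras_\cS\m h(x).
\]
From now on rewrite in $\cS\cup\Q$. Each $s\in\{\m a,\m b,\m c,\m d\}$ rewrites to $\m e$, so
\[
 \m f(s)\ras M_i[s,s]\ras N_i[s]\ras\m h(s).
\]
Fix $i$ and let $X=M_i[\m c,\m d]$, $Y=M_i[\m k,\m d]$ and $Z=M_i[\m k,\m k]$. By (Q1), $X$ is a common reduct of $\m f(\m a)$ and $\m f(\m b)$, and $Y$ is a common reduct of $X$ and $\m f(\m d)$. The term $Z$ is a common reduct of $Y$ and $N_{i-1}[\m k]$. Moreover $X\ra N_i[\m c]\ras\m h(\m c)$ and $Y\ra N_i[\m k]$. Writing $N$ for $N_{i-1}[\m k]$, we obtain
\begin{align*}
 \m g_1(\m f(\m a),\m f(\m b),N)
 &\ras \m g_1(X,X,N)\ra \m g_2(X,X,\m f(\m d),N)\ras \m g_2(\m h(\m c),Y,Y,N)\\
 &\ra \m g_3(Y,Y,N)\ras \m g_3(N_i[\m k],Z,Z)\ra \m g_1(\m f(\m a),\m f(\m b),N_i[\m k]).
\end{align*}
Start with (Q2), perform the rounds $i=1,\ldots,n$, rewrite $N_n[\m k]$ to $\m h(\m k)$, and apply (Q6).
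\end{proof}

\begin{theorem}[unsoundness of all unravelings]\label{tm_no}
Let $\U$ be an unraveling.
\begin{enumerate}
\item $\U(\R_\star)$ is neither sound nor sound for joinability.
\item If $\U(\{\alpha\})$ is confluent, then $\U(\R)$ is confluent for a non-confluent normal CTRS $\R$, obtained from $\R_\star$ by renaming function symbols.
\end{enumerate}
In particular, $\U$ is not exact for confluence.
\end{theorem}

\begin{proof}
Let $\cS=\U(\{\alpha\})$. Since $\cS$ is finite, some constant $\m o\neq\m e$ does not occur in it. Completeness for $\{\alpha,\m o\ra\m e\}$ gives the hypothesis of Lemma~\ref{lm_fake}. So $\m k\ras\m e$ in $\U(\R_\star)=\cS\cup\Q$, and Lemma~\ref{lm_model} gives the first claim.

For the second, rename the symbols in $D=\{\m a,\m b,\m c,\m d,\m k,\m g_1,\m g_2,\m g_3\}$ so that none occurs in $\cS$. Both lemmas still apply. Let $\psi(t)$ be $t$ with every maximal subterm rooted in $D$ replaced by $\m e$. By (Q1), (Q7) and $\m k\ras\m e$, we have $t\ras\psi(t)$ in $\cS\cup\Q$.

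A step of $\Q$ does not change $\psi(t)$, because its redex is rooted in $D$ and its contractum is $\m e$ or rooted in $D$. Neither does a step inside a subterm rooted in $D$. Any other step uses a rule of $\cS$, and $\psi$ maps it to a step with the same rule. So $\psi$ maps a peak $t_1\leftarrow^* t\ras t_2$ to a peak of $\cS$. By confluence of $\cS$, the terms $\psi(t_1)$ and $\psi(t_2)$ are joinable, and hence so are $t_1$ and $t_2$.

The last claim follows because $\{\alpha\}$ is confluent: it rewrites like the single rule $\m f(\m e)\ra\m h(\m e)$.
\end{proof}

The TRS $\useq(\{\alpha\})$ is orthogonal. As a special case, therefore, termination cannot be dropped from the criterion of \cite{Gme17}.

\section{Soundness and Completeness by Freezing}\label{sec_sound}

From now on $\R$ is a variable-bounded CTRS over a fixed finite signature $\F$. In Lemma~\ref{lm_fake}, copies of one binding were rewritten in different ways while a condition was being evaluated. We prevent this by turning the redex into irreducible data. A rewrite rule cannot recognize a variable, so some subterms have to stay as they are. They are kept in one list and addressed by position, as in calculi of explicit substitutions \cite{ACCL91}.

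Sorts serve only to organize the proofs; the transformed systems are ordinary TRSs. We begin with the sorts $\mathrm{Term}$, $\mathrm{List}$ and $\mathrm{Code}$. The variables of sort $\mathrm{Term}$ are those in $\V$, and the symbols of $\F$ take and return terms of this sort. The new symbols are
\[
\begin{array}{lll}
\m 0:\mathrm{Code}, & \m s:\mathrm{Code}\to\mathrm{Code}, & \bar f:\mathrm{Code}^n\to\mathrm{Code}\quad(f\in\F\text{ of arity }n),\\
\nil:\mathrm{List}, & (:):\mathrm{Term}\times\mathrm{List}\to\mathrm{List},\\
& \ev:\mathrm{Code}\times\mathrm{List}\to\mathrm{Term}, & \fr:\mathrm{Term}\times\mathrm{List}\to\mathrm{Term}.
\end{array}
\]
More symbols are added later, but none of result sort $\mathrm{List}$ or $\mathrm{Code}$. All rules will respect sorts, so reducts of well-sorted terms are well-sorted. No rule will have sort $\mathrm{Code}$, so codes are irreducible.

The \emph{code} of an original term is given by $\code{\xi_i}=\m s^i(\m 0)$ and $\code{f(u_1,\ldots,u_n)}=\bar f(\code{u_1},\ldots,\code{u_n})$. This map is injective. For use in rules, $\bar u$ is obtained from $u$ by replacing each $f$ by $\bar f$ and each variable $x$ by a variable $\bar x$ of sort $\mathrm{Code}$. Substituting $\code{x\sigma}$ for each $\bar x$ turns $\bar u$ into $\code{u\sigma}$.

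\begin{definition}[freezing rules]
The TRS $\Z$ consists of the following rules, where $f\in\F$ has arity $n\ge0$ and $1\le i\le n$:
\begin{align}
\ev(\bar f(c_1,\ldots,c_n),e)&\ra f(\ev(c_1,e),\ldots,\ev(c_n,e)) \tag{Z1}\\
\ev(\m 0,x:e)&\ra x \tag{Z2}\\
\ev(\m s(c),x:e)&\ra\ev(c,e) \tag{Z3}\\
\fr(x,e)&\ra x \tag{Z4}\\
f(x_1,\ldots,x_n)&\ra\fr(f(x_1,\ldots,x_n),\nil) \tag{Z5}\\
\fr(x,e)&\ra\fr(x,x:e) \tag{Z6}\\
\fr(x,f(y_1,\ldots,y_n):e)&\ra\fr(x,y_i:e) \tag{Z7}\\
\fr(f(x_1,\ldots,x_n),e)&\ra\fr(f(\fr(x_1,e),\ldots,\fr(x_n,e)),e) \tag{Z8}\\
\fr(x,y:e)&\ra\fr(\fr(x,e),y:e) \tag{Z9}\\
\fr(f(\ev(c_1,e),\ldots,\ev(c_n,e)),e)&\ra\ev(\bar f(c_1,\ldots,c_n),e) \tag{Z10}\\
\fr(x,x:e)&\ra\ev(\m 0,x:e) \tag{Z11}\\
\fr(\ev(c,e),y:e)&\ra\ev(\m s(c),y:e). \tag{Z12}
\end{align}
\end{definition}

\begin{lemma}[freezing and thawing]\label{lm_freeze}
Let $u\in\T\setminus\V$ with $\vars(u)=\{\xi_0,\ldots,\xi_{m-1}\}$, and let $e=\xi_0:\cdots:\xi_{m-1}:\nil$. Then $u\ras_\Z\ev(\code u,e)$. Also, $\ev(\code v,e)\ras_\Z v$ for every $v\in\T$ with $\vars(v)\subseteq\vars(u)$.
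\end{lemma}

\begin{proof}
Rule (Z5) gives $\fr(u,\nil)$. A step with (Z6), followed by steps with (Z7), puts any chosen subterm of $u$ in front of the list. Hence $u\ras_\Z\fr(u,e)$.

If $t$ is entry number $i$ of a list $e'$, counted from $0$, then $\fr(t,e')\ras_\Z\ev(\m s^i(\m 0),e')$. For $i=0$ this is (Z11); for $i>0$ use (Z9), induction on $i$, and (Z12). By (Z8), structural induction and (Z10), it follows that $\fr(w,e)\ras_\Z\ev(\code w,e)$ for all subterms $w$ of $u$. The second claim follows from (Z1)--(Z3).
\end{proof}

To translate terms back, we need a value for every code in every list, even if the two do not fit together.

\begin{definition}[evaluation and back-translation]\label{df_tb}
For a code $c$ and a list $e$, both possibly containing variables, define $c\at e$ by recursion on $c$:
\[
 \bar f(c_1,\ldots,c_n)\at e=f(c_1\at e,\ldots,c_n\at e),\qquad
 \m 0\at{t:e}=t,\qquad \m s(c)\at{t:e}=c\at e,
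\]
and $c\at e=\ev(c,e)$ in all other cases. The map $\tb$ on well-sorted terms fixes variables and codes, commutes with $\nil$, $(:)$ and the symbols of $\F$, and satisfies
\[
 \tb(\fr(t,e))=\tb(t),\qquad \tb(\ev(c,e))=c\at{\tb(e)}.
\]
\end{definition}

The map $\tb$ fixes original terms, and $\ev(c,e)\ras_\Z c\at e$ by (Z1)--(Z3). If $\theta_e$ replaces each $\xi_i$ by $\code{\xi_i}\at e$, then
\begin{equation}\label{eq_theta}
 \code u\at e=u\theta_e\qquad(u\in\T).
\end{equation}
Each of our two transformations extends $\tb$ to its own symbols, preserving sorts. The next lemma holds for any such extension.

\begin{lemma}[invariance and monotonicity of $\tb$]\label{lm_tb}
For well-sorted terms the following hold.
\begin{enumerate}
\item If $t\ra_\Z t'$ at the root, then $\tb(t)=\tb(t')$.
\item If $e\rss e'$, then $c\at e\rss c\at{e'}$.
\item Let the root of $t$ be $(:)$, $\fr$, $\ev$ or in $\F$. If $t'$ arises by replacing an argument $t_0$ of sort $\mathrm{Term}$ or $\mathrm{List}$ by $t_0'$, and $\tb(t_0)\rss\tb(t_0')$, then $\tb(t)\rss\tb(t')$.
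\end{enumerate}
\end{lemma}

\begin{proof}
(1) Delete every $\fr$ together with its second argument. The two sides of (Z4)--(Z9) become equal. The remaining rules become the three defining equations of $c\at e$, read in one direction or the other.

(2) A $\rs$-step in a list takes place inside an entry. So the same defining case applies to $c\at e$ and $c\at{e'}$, and the claim follows by induction on $c$.

(3) For $\ev$ use (2). The other cases are immediate from Definition~\ref{df_tb}.
\end{proof}

We now apply the sequential unraveling to frozen bindings. Conditions are evaluated in the empty list. There the uninspected subterms appear as inert terms $\ev(c,\nil)$, which behave like fresh constants.

\begin{definition}[frozen unraveling $\U_\F$]
For a DCTRS $\R$ over $\F$, the TRS $\U_\F(\R)$ consists of $\Z$, the unconditional rules of $\R$, and, for each rule $\rho$ with $k\ge1$ conditions,
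\begin{align*}
\ev(\bar l,e)&\ra U^\rho_1(\ev(\bar s_1,\nil),\vec Y_1,e) &&\text{(introduction)}\\
U^\rho_i(\ev(\bar t_i,\nil),\vec Y_i,e)&\ra U^\rho_{i+1}(\ev(\bar s_{i+1},\nil),\vec Y_{i+1},e) &&\text{(switch, $i<k$)}\\
U^\rho_k(\ev(\bar t_k,\nil),\vec Y_k,e)&\ra\ev(\bar r,e) &&\text{(elimination)}.
\end{align*}
Here $Y_i=\vars(\bar l,\bar t_1,\ldots,\bar t_{i-1})$, and $U^\rho_i$ has result sort $\mathrm{Term}$. For a substitution $\gamma$ of codes put
\[
\tb(U^\rho_i(t,\vec Y_i\gamma,e))=(\bar l\gamma)\at{\tb(e)}.
\]
\end{definition}

\begin{lemma}[completeness of $\U_\F$]\label{lm_ucomplete}
$\U_\F(\R)$ is complete for every DCTRS $\R$ over $\F$.
\end{lemma}

\begin{proof}
For $w\in\T$, the terms $\ev(\code w,\nil)$ and $w\theta_\nil$ rewrite to each other. One direction uses (Z1). The other applies (Z5) and (Z10) from the leaves upwards.

We simulate each $l\sigma\ra r\sigma\in\R_n$ by induction on $n$. Unconditional rules belong to $\U_\F(\R)$. For a conditional rule we may rename variables so that Lemma~\ref{lm_freeze} gives $l\sigma\ras\ev(\code{l\sigma},e)$. By the induction hypothesis,
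\[
 \ev(\code{s_i\sigma},\nil)\ras s_i\sigma\theta_\nil\ras t_i\sigma\theta_\nil\ras\ev(\code{t_i\sigma},\nil).
\]
So the introduction, switch and elimination rules lead to $\ev(\code{r\sigma},e)$, which thaws to $r\sigma$.
\end{proof}

Call a well-sorted term \emph{legal} if each of its subterms $U^\rho_i(t,\vec Y_i\gamma,e)$ satisfies
\[
 (\bar s_j\gamma)\at\nil\rss(\bar t_j\gamma)\at\nil\quad(j<i),\qquad (\bar s_i\gamma)\at\nil\rss\tb(t).
\]

\begin{lemma}[steps from legal terms]\label{lm_legal}
If $t$ is legal and $t\ra_{\U_\F(\R)}t'$, then $t'$ is legal and $\tb(t)\rss\tb(t')$.
\end{lemma}

\begin{proof}
Use induction on $t$. For a step below the root, apply the induction hypothesis to the argument concerned. If the root is not a $U$-symbol, Lemma~\ref{lm_tb}(3) finishes the case. If it is, its code arguments cannot change. A step in its first argument then preserves legality and leaves $\tb(t)$ unchanged. A step in its last argument is covered by Lemma~\ref{lm_tb}(2).

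A root step with $\Z$ or with an unconditional rule of $\R$ creates no new $U$-rooted subterm. The claim about $\tb$ follows from Lemma~\ref{lm_tb}(1) in the first case, and because $\tb$ commutes with $\F$ in the second. Introduction and switch steps leave $\tb$ unchanged. They produce legal terms because $\tb(\ev(c,\nil))=c\at\nil$.

Consider an elimination step with result $t'=\ev(\bar r\gamma,e)$. This term is legal. Legality of $t$ gives $(\bar s_j\gamma)\at\nil\rss(\bar t_j\gamma)\at\nil$ for all $j\le k$. In the codes $\bar x\gamma$, replace each maximal subterm $c$ that is not rooted by a barred function symbol by a variable $x_c\in\V$, using distinct variables for distinct codes. Removing the bars then yields original terms $x\sigma$. For every list $e'$ let $\tau_{e'}$ map $x_c$ to $c\at{e'}$. Then
\[
 (\bar w\gamma)\at{e'}=w\sigma\tau_{e'}\qquad\text{for each term $w$ of the rule $\rho$.}
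\]
The terms $x_c\tau_\nil=\ev(c,\nil)$ are pairwise distinct and contain no symbol of $\F$. Replacing them by $x_c$ throughout the derivation $s_j\sigma\tau_\nil\rss t_j\sigma\tau_\nil$ therefore gives $s_j\sigma\ras_\R t_j\sigma$. Hence $l\sigma\ra r\sigma\in\R_\infty$. Its instance under $\tau_{\tb(e)}$ is $\tb(t)\rs\tb(t')$.
\end{proof}

\begin{theorem}[a sound unraveling for a fixed signature]\label{tm_uf}
For every finite signature $\F$, the transformation $\U_\F$ is an $\F$-unraveling. It is sound, and sound for joinability, for all DCTRSs over $\F$.
\end{theorem}

\begin{proof}
It is an $\F$-unraveling by its definition and Lemma~\ref{lm_ucomplete}. Original terms are legal. So $u\ras_{\U_\F(\R)}t$ with $u\in\T$ implies $u\ras_\R\tb(t)$ by Lemma~\ref{lm_legal}. Both forms of soundness follow.
\end{proof}

Knowing the signature is not enough to preserve confluence as well.

\begin{proposition}[limit of $\F$-unravelings]\label{pr_limit}
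Let $\F$ contain at least four constants. An $\F$-unraveling that is sound for joinability maps some confluent DCTRS to a non-confluent TRS.
\end{proposition}

\begin{proof}
Let $\beta$ be $\m A\ra\m B\La\m a\ras\m b$, and let $\cS$ be the unraveling of $\{\beta\}$. Completeness gives $\m A\ras\m B$ in $\cS\cup\{\m a\ra\m b\}$. Hence $\m A$ and $\m B$ are convertible in $\cS\cup\{\m b\ra\m a\}$, which is the unraveling of $\{\beta,\m b\ra\m a\}$. In this DCTRS the rule $\beta$ never applies, so it is confluent and $\m A,\m B$ are distinct normal forms. By soundness for joinability, they are not joinable in its unraveling.
\end{proof}

\section{Confluence of Conditional Term Rewrite Systems}\label{sec_conf}

By Proposition~\ref{pr_limit}, the unconditional rules have to be translated too. A further difficulty comes from unreachable terms. To abandon a failed evaluation of $\alpha$, one might add $U^\alpha_1(y,x)\ra\m f(x)$ to $\useq(\{\alpha\})$. But then $U^\alpha_1(\m e,x)$ rewrites to both $\m f(x)$ and $\m h(x)$, which are not joinable. In the construction below, an evaluation can be abandoned only by reversible steps, and these never remove the last false claim from a term.

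Let $\R$ again be any variable-bounded CTRS over $\F$. Add a sort $\mathrm{Atom}$ with constructors $\m{var}(c)$, $\red(c,d)$ and $\goal(c,d)$, where $c,d$ are codes. Add a sort $\mathrm{Facts}$ of lists of atoms, with its own empty list and its own binary list constructor. We write these lists as $[A_1,\ldots,A_n]$. Finally, add $\try:\mathrm{Facts}\times\mathrm{Code}\times\mathrm{List}\to\mathrm{Term}$.

The \emph{clauses} of $\R$ are the inference rules of conditional rewriting (cf.\ \cite{Mes92}), written on codes:
\begin{gather}
\vdash\m{var}(\m 0),\qquad \m{var}(c)\vdash\m{var}(\m s(c)),\qquad \m{var}(c)\vdash\red(c,c) \tag{C1}\\
\red(c_1,d_1),\ldots,\red(c_n,d_n)\vdash\red(\bar f(c_1,\ldots,c_n),\bar f(d_1,\ldots,d_n)) \tag{C2}\\
\red(c,d),\red(d,d')\vdash\red(c,d') \tag{C3}\\
\red(\bar x_1,\bar x_1),\ldots,\red(\bar x_m,\bar x_m),\red(\bar s_1,\bar t_1),\ldots,\red(\bar s_k,\bar t_k)\vdash\red(\bar l,\bar r) \tag{C4}\\
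\red(c,d)\vdash\goal(c,d). \tag{C5}
\end{gather}
There is one clause (C2) for each $f\in\F$. There is one clause (C4) for each rule of $\R$, conditional or not, and $x_1,\ldots,x_m$ are all variables of that rule. Every variable of a conclusion occurs in a premise, and $\goal$ occurs in no premise.

For a set $W$ of atoms, let $\Cn(W)$ be the least superset of $W$ that is closed under all instances of the clauses. The atoms of $W$ themselves are not instantiated. An atom is \emph{provable} if it lies in $\Cn(\emptyset)$.

\begin{lemma}[meaning of the clauses]\label{lm_clauses}
The atom $\goal(c,d)$ is provable if and only if $c=\code u$ and $d=\code v$ for original terms with $u\ras_\R v$.
\end{lemma}

\begin{proof}
By (C5) it suffices to show this for $\red$. The provable $\m{var}$-atoms are exactly the atoms $\m{var}(\code{\xi_i})$.

The forward direction is an induction on the proof of the atom, in which (C1)--(C3) are immediate. In (C4), the first $m$ premises force each $\bar x_j$ to be instantiated by a code $\code{x_j\sigma}$. The other premises then say that $s_i\sigma\ras_\R t_i\sigma$. Hence $l\sigma\ra_\R r\sigma$.

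Conversely, (C1) and (C2) prove $\red(\code u,\code u)$ for all $u\in\T$. We show by induction on $n$ that $u\ras_{\R_n}v$ makes $\red(\code u,\code v)$ provable. Rules of $\R_n$ are covered by (C4) and the induction hypothesis, contexts by (C2), and sequences of steps by (C3).
\end{proof}

\begin{definition}[exact transformation $\E$]
For each clause $A_1,\ldots,A_n\vdash B$, the TRS $\cH(\R)$ contains the two rules
\[
 [A_1,\ldots,A_n]\ra[B,A_1,\ldots,A_n],\qquad [B,A_1,\ldots,A_n]\ra[A_1,\ldots,A_n].
\]
The TRS $\E(\R)$ consists of $\Z$, $\cH(\R)$ and
\begin{align}
\ev(c,e)&\ra\try([\,],c,e) \tag{E1}\\
\try([\,],c,e)&\ra\ev(c,e) \tag{E2}\\
\try([\goal(c,d)],c,e)&\ra\ev(d,e). \tag{E3}
\end{align}
\end{definition}

All these rules satisfy the variable conditions of a TRS. The system $\E(\R)$ has a finite part that depends only on $\F$, and two rules for each rule of $\R$.

On terms of sort $\mathrm{Facts}$ only $\cH(\R)$ applies, and it can rewrite any suffix of a list. Its rules are symmetric, so reachability on this sort is an equivalence relation. We denote it by $\approx$ and fix a representative $\hat w$ of the class of each $w$.

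\begin{lemma}[reversible proofs]\label{lm_rev}
\leavevmode
\begin{enumerate}
\item $[A]\approx[\,]$ if and only if $A$ is provable.
\item If $[\goal(c,d)]\approx[\goal(c,d')]$ and these lists are not equivalent to $[\,]$, then $d=d'$.
\end{enumerate}
\end{lemma}

\begin{proof}
A step inserts or deletes an atom that follows from other atoms of the list. So the closure under $\Cn$ of the atoms of a list is invariant under $\approx$. In particular, $[A]\approx[\,]$ implies that $A$ is provable.

For the converse use induction on the proof of $A$. Let its last inference be $A_1,\ldots,A_n\vdash A$, so that $[A_i]\approx[\,]$ for all $i$. Rewriting at the end of the list gives
\[
 [A]\approx[A,A_1]\approx\cdots\approx[A,A_1,\ldots,A_n]\approx[A_1,\ldots,A_n]\approx\cdots\approx[A_1]\approx[\,].
\]

In (2) both atoms are unprovable by (1). Since $\goal$ occurs in no premise, $\Cn(\{G\})=\Cn(\emptyset)\cup\{G\}$ for every $\goal$-atom $G$. The two closures coincide, so the two atoms do.
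\end{proof}

\begin{lemma}[completeness of $\E$]\label{lm_ecomplete}
If $t\rs t'$, then $t\ra^+_{\E(\R)}t'$. In particular, $\E(\R)$ is complete for $\R$.
\end{lemma}

\begin{proof}
By closure under contexts and substitutions, it suffices to treat a rule $u\ra v\in\R_\infty$ with $\vars(u)=\{\xi_0,\ldots,\xi_{m-1}\}$. Here $u\notin\V$ and $\vars(v)\subseteq\vars(u)$. Lemmas~\ref{lm_freeze}, \ref{lm_clauses} and~\ref{lm_rev}(1) give
\[
 u\ras\ev(\code u,e)\ra\try([\,],\code u,e)\ras\try([\goal(\code u,\code v)],\code u,e)\ra\ev(\code v,e)\ras v.\qedhere
\]
\end{proof}

We extend the back-translation to all well-sorted terms of $\E(\R)$, reachable or not. It fixes atoms, sends $w$ of sort $\mathrm{Facts}$ to $\hat w$, and satisfies
\[
\tb(\try(w,c,e))=
\begin{cases}
 c\at{\tb(e)} & \text{if } w\approx[\,],\\
 d\at{\tb(e)} & \text{if } w\not\approx[\,]\text{ and } w\approx[\goal(c,d)],\\
 \try(\hat w,c,\tb(e)) & \text{otherwise.}
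\end{cases}
\]
The code $d$ in the second case is unique by Lemma~\ref{lm_rev}(2). Thus a term with a false claim is identified with the outcome of that claim, and not with its alleged origin. The map $\tb$ occurs only in proofs and need not be computable.

\begin{lemma}[key lemma]\label{lm_key}
Let $t$ be a well-sorted term of $\E(\R)$.
\begin{enumerate}
\item $t\ras_{\E(\R)}\tb(t)$.
\item If $t\ra_{\E(\R)}t'$, then $\tb(t)\rss\tb(t')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are proved by induction on $t$. Variables, codes and atoms are irreducible and fixed by $\tb$. A term $w$ of sort $\mathrm{Facts}$ rewrites to $\hat w$, and its steps do not leave its class. It remains to treat non-variable terms of sort $\mathrm{Term}$ or $\mathrm{List}$.

(1) First rewrite all arguments of sort $\mathrm{Term}$ or $\mathrm{List}$ to their back-translations. If the root is $\nil$, $(:)$ or in $\F$, we are done. For $\fr$ apply (Z4), and for $\ev$ apply (Z1)--(Z3). For $\try$, rewrite the first argument to $[\,]$, $[\goal(c,d)]$ or $\hat w$, according to the case in the definition of $\tb$. In the first two cases continue with (E2) or (E3), and then with (Z1)--(Z3).

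(2) Suppose the step is below the root. If the root is not $\try$, use the induction hypothesis and Lemma~\ref{lm_tb}(3). If $t=\try(w,c,e)$, the step changes neither $c$ nor the class of $w$. So the same case defines $\tb(t)$ and $\tb(t')$. A step in $w$ has no effect on $\tb$. For a step in $e$, use the induction hypothesis with Lemma~\ref{lm_tb}(2) or with closure under contexts.

Root steps with $\Z$ preserve $\tb$ by Lemma~\ref{lm_tb}(1), and those with (E1) and (E2) preserve it by definition. There remains the step
\[
t=\try([\goal(c,d)],c,e)\ra\ev(d,e)=t'.
\]
If $[\goal(c,d)]\not\approx[\,]$, then $\tb(t)=d\at{\tb(e)}=\tb(t')$. Otherwise Lemmas~\ref{lm_rev}(1) and~\ref{lm_clauses} give $c=\code u$ and $d=\code v$ with $u\ras_\R v$. By \eqref{eq_theta},
\[
 \tb(t)=u\theta_{\tb(e)}\rss v\theta_{\tb(e)}=\tb(t').\qedhere
\]
\end{proof}

The main result follows.

\begin{theorem}[exact elimination of conditions]\label{tm_main}
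Let $\R$ be a finite DCTRS, or more generally a finite variable-bounded CTRS, over a finite signature. Then $\E(\R)$ is a finite TRS, computable from $\R$, with the following properties for all original terms $u,v$.
\begin{enumerate}
\item $u\ras_{\E(\R)}v$ if and only if $u\ras_\R v$.
\item $u\downarrow_{\E(\R)}v$ if and only if $u\downarrow_\R v$.
\item $\E(\R)$ is confluent, on all terms over its signature, if and only if $\R$ is confluent.
\end{enumerate}
\end{theorem}

\begin{proof}
If $u$ is original and $u\ras_{\E(\R)}t$, then $u=\tb(u)\rss\tb(t)$ by Lemma~\ref{lm_key}(2). Hence $\tb(t)$ is original and $u\ras_\R\tb(t)$. Together with Lemma~\ref{lm_ecomplete}, this proves (1) and (2).

Let $\E(\R)$ be confluent. A peak of $\R$ is a peak of $\E(\R)$ by (1). Its ends are joinable there, and so they are joinable in $\R$ by (2).

Let $\R$ be confluent. Then $\R_\infty$ is a confluent TRS, and $\rs$ is confluent by Theorem~\ref{tm_toyama}. Suppose a well-sorted term $t$ rewrites in $\E(\R)$ to $t_1$ and to $t_2$. By Lemma~\ref{lm_key}(2), $\tb(t)\rss\tb(t_i)$ for $i=1,2$. So $\tb(t_1)$ and $\tb(t_2)$ have a common $\rs$-reduct $t'$. Lemmas~\ref{lm_key}(1) and~\ref{lm_ecomplete} give
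\[
 t_i\ras_{\E(\R)}\tb(t_i)\ras_{\E(\R)}t'\qquad(i=1,2).
\]
Thus $\E(\R)$ is confluent on well-sorted terms, and by Theorem~\ref{tm_persist} on all terms.
\end{proof}

A join condition $s\downarrow t$ can be written as $s\ras z,\ t\ras z$ with a fresh variable $z$. The theorem therefore also covers join CTRSs whose rules satisfy $\vars(r)\subseteq\vars(l)$.

\begin{example}[the system $\R_\star$ again]
The rule $\alpha$ contributes to $\E(\R_\star)$ the two directions of
\[
 [\red(\bar x,\bar x),\red(\bar x,\bar{\m e})]\ \leftrightarrow\
 [\red(\bar{\m f}(\bar x),\bar{\m h}(\bar x)),\red(\bar x,\bar x),\red(\bar x,\bar{\m e})].
\]
Every unraveling of $\R_\star$ rewrites $\m k$ to $\m e$, but $\E(\R_\star)$ does not. The term $\try([\goal(\bar{\m k},\bar{\m e})],\bar{\m k},\nil)$ falsely claims that this reduction exists, and it rewrites to $\m e$. Its back-translation is $\m e$, so by Lemma~\ref{lm_key}(2) it cannot also rewrite to $\m k$.
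\end{example}

Because of (E1) and (E2), the TRS $\E(\R)$ is never terminating. Some loss of termination is necessary.

\begin{proposition}[loss of termination]\label{pr_term}
Let $\mathbb T$ be a computable transformation of normal CTRSs into finite TRSs that is exact for confluence. Then there is a normal CTRS $\R$ such that $\useq(\R)$ is terminating and $\mathbb T(\R)$ is not.
\end{proposition}

\begin{proof}
Let $p,q$ be polynomials in $\vec x$ with natural coefficients, written with $0,\m{suc},+,\times$. Let $\R$ consist of the four usual recursion rules for $+$ and $\times$, together with
\[
 \m{eq}(0,0)\ra\m{yes},\quad \m{eq}(\m{suc}(x),\m{suc}(y))\ra\m{eq}(x,y),\quad
 \m j(\vec x)\ra\m A,\quad \m j(\vec x)\ra\m B\La\m{eq}(p,q)\ras\m{yes}.
\]
A lexicographic path order with $\m j$ as greatest symbol shows that $\useq(\R)$ terminates.

If $p=q$ has a solution in $\mathbb N$, some term has the two normal forms $\m A$ and $\m B$. Suppose it has none. Evaluate terms in $\mathbb N$, giving the value $0$ to variables and to terms with a non-arithmetic root. Steps preserve values, so $\m{eq}(u,v)\ras\m{yes}$ forces $u$ and $v$ to have the same value. The conditional rule therefore never applies. The other rules are orthogonal, so $\R$ is confluent.

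Confluence of finite terminating TRSs is decidable \cite{BN98}. If $\mathbb T(\R)$ terminated for all $p,q$, solvability of $p=q$ in $\mathbb N$ would be decidable, contrary to \cite{Mat93}.
\end{proof}

\section{Conclusion}\label{sec_conc}

\subsection{Summary}

What a transformation of finite DCTRSs into finite TRSs can achieve depends on what it may inspect. If it sees only the conditional rules and is complete, it cannot be sound (Theorem~\ref{tm_no}). If it also knows the finite signature, it can be complete and sound (Theorem~\ref{tm_uf}). Given four constants, it still cannot be sound for joinability and preserve confluence (Proposition~\ref{pr_limit}). If it may translate the unconditional rules as well, it can be complete, sound, sound for joinability and exact for confluence at once (Theorem~\ref{tm_main}).

The last result concerns what can be expressed without conditions. It is not by itself a practical confluence test, because $\E(\R)$ is neither terminating nor left-linear.

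\subsection{Related Work and Perspectives}

Unsoundness of a specific unraveling was first shown by Marchiori \cite{Mar96}. Further counterexamples and sufficient conditions are in \cite{GGS10,GGS12,NSS12}. The remark in \cite{NNS17} that no unraveling is sound for all CTRSs rests, as far as I know, on such examples for the unravelings in use. Theorem~\ref{tm_no} proves it for the whole class of Definition~\ref{df_unravel}, and Theorem~\ref{tm_uf} shows that it fails once the signature is fixed.

The closest general negative result is Marchiori's expressiveness gap between TRSs and normal CTRSs, which he obtains for confluence among other properties \cite{Mar97}. That unravelings are not exact for confluence is a statement of the same kind. Theorem~\ref{tm_no} adds unsoundness, a single witness for all unravelings, and failure in the direction that confluence proofs need.

Earlier transfers of confluence from the TRS to the CTRS assume weak left-linearity \cite{GNG13}, right-stability and termination of the TRS \cite{Gme17}, or termination of the CTRS and preservation of irreducibility \cite{GLV23}. In the other direction, Hintermeier \cite{Hin95} treats canonical decreasing systems. The transformation of \c{S}erb\u{a}nu\c{t}\u{a} and Ro\c{s}u \cite{SR06} is designed to preserve confluence on reachable terms, under linearity assumptions, and its soundness was extended to weakly left-linear DCTRSs in \cite{NNS17}. Theorem~\ref{tm_main} gives both directions, on all terms and without these hypotheses. Unlike \cite{SR06}, it does not give an efficient way to compute normal forms.

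Confluence of finite TRSs is $\Pi^0_2$-complete \cite{EGSZ11}, so an abstract reduction of conditional to unconditional confluence already exists. It provides no relation between the derivations of the two systems. Finite specification with hidden symbols is classical for algebras of ground terms \cite{BT95}. Here open terms and directed reachability must be preserved too, which is the purpose of freezing.

Several ingredients are borrowed. Soundness proofs by back-translation follow \cite{Mar96,GGS10,Gme17}. The terms $\ev(c,e)$ are closures as in \cite{ACCL91}. Reading a Horn clause as an equation between conjunctions is known from rewrite programs \cite{BH92}.

Proposition~\ref{pr_term} leaves one question open. Does every \emph{confluent} and operationally terminating DCTRS have a finite TRS that is complete, sound for joinability, confluent and terminating? A positive answer would make the approach of \cite{Gme17} complete for that class, given a suitable transformation. The construction above does not settle this, since it depends on reversible steps.

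\end{document}
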